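# Optimal control with learning on the fly: unknown drift and convex costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control of a noisy linear system over a fixed time interval, when $k$ drift parameters are completely unknown. Earlier solutions require a quadratic cost; we allow convex costs with growth of any order $p>1$. We prove that the worst-case multiplicative regret has a minimizer, which is Bayesian for a proper prior. When the running cost is the $p$-th power of a norm, the supremum of the optimal regret over all systems, norms and horizons is $(k+O_p(k^{3/4}))^p$. For quadratic costs the regret is at most $2$. For a particle with separate even costs of position and fuel, we bound it independently of the dimension. Finally, we show that two features of the quadratic problem, a constant regret and a Gaussian prior, are destroyed by arbitrarily small changes of the cost.

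## 1. Motivation and introduction

A controller that meets an unexpected steady disturbance has to act before it has had time to measure it. We ask how to act optimally over a fixed time interval, and how much the initial ignorance must cost.

Fefferman, Guillén Pegueroles, Rowley and Weber [7] answered these questions for a particle on a line, with unknown drift and cost $\int(q^2+u^2)\,dt$. They measured regret against an opponent who knows the drift. Their optimal strategies are Bayesian for a Gaussian prior, or limits of such strategies, and the regret does not depend on the drift. Their computations put the multiplicative regret at no more than about $1.17$. Gurevich, Goswami, Fefferman and Rowley [11] extended the method to several dimensions and noisy sensors.

Related work treats uncertain disturbance laws [8] and the dynamics $dq=(aq+u)\,dt+dW$ [4, 5, 6], again with quadratic costs. General convex costs appear in online control [1, 17], where one seeks slowly growing additive regret against a restricted class of controllers. For the problem of [7], we know of no earlier results with non-quadratic costs.

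We treat arbitrary fully observed, time-invariant linear systems with $k$ unknown drift parameters. Write $\mathrm{MR}^*$ for the least worst-case multiplicative regret. Section 7 states the following results precisely.

1. For convex costs with growth of order $p>1$, the value $\mathrm{MR}^*$ is attained by a Bayesian strategy. The optimum is unique if the cost is strictly convex.
2. For costs $\|(q,u)\|^p$, the supremum of $(\mathrm{MR}^*)^{1/p}$ over all systems, norms and horizons lies between $k$ and $k+C_pk^{3/4}$. For quadratic costs, $\mathrm{MR}^*\le2$.
3. For a particle in $\mathbb R^k$ whose position and fuel are charged by $p$-th powers of any two norms, $\mathrm{MR}^*\le10\cdot6^{p-1}$. A version holds for all even convex costs that vanish only at the origin. Exponential dependence on $p$ is necessary.
4. For a particle with cost $f(q)+|u|^2$ and non-quadratic $f$, no strategy has constant regret, except possibly at a discrete set of horizons.

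The last result shows that the optimality test of [7] generally cannot be applied here. We also have no formula for the opponent's strategy. Instead, we split the observed disturbance into pieces, control each with an averaged or delayed copy of an opponent's strategy, and add the results.

Several ingredients are borrowed. The passage from Bayesian to worst-case bounds goes back to Wald [20]. Our lower bound $k$ adapts the hypercube example from convex body chasing [9, 18]. Analyticity is a classical tool for showing that least favorable priors are discrete [10], and finitely supported priors occur in [4] for a bounded parameter range.

## 2. The problem

The state $q\in\mathbb R^n$ and control $u\in\mathbb R^m$ obey
$$dq=(Aq+Bu)\,dt+G\,d\xi,\qquad \xi(t)=at+W(t),\qquad q(0)=0. \tag{2.1}$$
Here $W$ is standard Brownian motion in $\mathbb R^k$, and $a\in\mathbb R^k$ is unknown. The matrices are known and $G$ is injective. We assume neither stability nor controllability. The *particle* is the case $n=m=k$, $A=0$, $B=G=\mathrm{Id}$.

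With $z=(q,u)$, the cost is $\int_0^TL(z)\,dt$. We assume that $L$ is convex and that $L(z)>0$ for $z\ne0$. Except in Section 5.3 and the first two assertions of Theorem 7.3, we also assume
$$c|z|^p-C\le L(z)\le C(1+|z|^p) \tag{2.2}$$
for some $1<p<\infty$ and $c,C>0$. The problem of [7] is the particle with $k=1$ and $L=q^2+u^2$.

Since $G$ is injective, the history of $(q,u)$ determines that of $\xi$. We therefore define a *strategy* to be a progressively measurable functional $u(t,\xi)$ that is almost surely integrable in $t$. Randomizing does not help, because averaging a randomized strategy cannot increase a convex cost.

An *input* is a continuous path $x$ in $\mathbb R^k$ with $x(0)=0$. A *trajectory for $x$* is a pair $(q,u)$ with
$$q(t)=\int_0^t(Aq+Bu)\,ds+Gx(t).$$
Trajectories can be added, scaled, averaged and delayed along with their inputs. A *rule* assigns trajectories to inputs in a measurable, nonanticipating way.

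## 3. Notions of optimality

### 3.1. Known parameter

Let $P_a$ be the law of $\xi$, and let $J_u(a)$ be the expected cost of a strategy $u$. The opponent pays $V(a)=\inf_uJ_u(a)$. The measures $P_a$ are equivalent, and the Cameron–Martin formula gives
$$J_u(a)=E_0\Big[e^{a\cdot\xi(T)-Ta\cdot a/2}\int_0^TL(z)\,dt\Big]. \tag{3.1}$$
Hence $J_u$ is lower semicontinuous. If it is finite on $\mathbb R^k$, it extends to an entire function on $\mathbb C^k$.

### 3.2. Bayesian control

For a probability measure $\mu$, put $\mathcal B(\mu)=\inf_u\int J_u\,d\mu$. A minimizer is *Bayesian* for the prior $\mu$.

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, or of a process with respect to probability and time. Convexity and (2.2) give $|L(z+h)-L(z)|\le C(1+|z|+|h|)^{p-1}|h|$. By Hölder's inequality,
$$\Big|E\int_0^T\big(L(z+h)-L(z)\big)dt\Big|\le C(1+\|z\|_p+\|h\|_p)^{p-1}\|h\|_p. \tag{3.2}$$
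Thus expected costs are continuous under $L^p$ convergence of controls. In particular, bounded strategies suffice to compute $\mathcal B(\mu)$.

### 3.3. Agnostic control

We use the three notions of regret from [7]. The *additive regret* is $J_u(a)-V(a)$, and the *multiplicative regret* is $\mathrm{MR}_u(a)=J_u(a)/V(a)$. In each case we minimize the supremum over $a$. In particular,
$$\mathrm{MR}^*=\inf_u\sup_a\mathrm{MR}_u(a).$$
If $L=f(q)+g(u)$ with $f,g\ge0$, let $V_\lambda$ be the opponent's cost for $f+\lambda g$. The *fuel tax regret* is the infimum of the $\lambda\ge1$ for which some strategy has $J_u\le V_\lambda$ everywhere.

### 3.4. Bayesian bounds give agnostic bounds

**Lemma 3.1.** *Let $\Lambda:\mathbb R^k\to\mathbb R$ be continuous. There is a strategy with $J_u\le\Lambda$ everywhere if and only if $\mathcal B(\mu)\le\int\Lambda\,d\mu$ for every finitely supported prior $\mu$. This strategy can be chosen as a weak limit, in $L^p(P_0\times dt)$, of Bayesian strategies.*

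*Proof.* Necessity is clear. For sufficiency, note that $u\mapsto J_u(a)$ is convex. It is lower semicontinuous on $L^p(P_0\times dt)$ by (3.1) and Fatou's lemma, and hence weakly lower semicontinuous. By (2.2), the sublevel sets of $u\mapsto J_u(0)$ are weakly compact.

Let $S\ni0$ be finite. Some $u_S$ minimizes $\max_S(J_u-\Lambda)$; call the minimum $\theta$. The convex set
$$\{y\in\mathbb R^S:\ y\ge J_u-\Lambda\text{ on }S\text{ for some }u\}$$
is disjoint from the open orthant $\{y<\theta\}$. Separation gives a probability $\mu$ on $S$ such that $\int(J_u-\Lambda)\,d\mu\ge\theta$ for every bounded $u$. Therefore
$$\int(J_{u_S}-\Lambda)\,d\mu\le\theta\le\mathcal B(\mu)-\int\Lambda\,d\mu\le0.$$
So $u_S$ is Bayesian for $\mu$, and $J_{u_S}\le\Lambda$ on $S$.

Let $S$ increase to a countable dense set. A weak limit point $u$ of the $u_S$ satisfies $J_u\le\Lambda$ on that set. Lower semicontinuity in $a$ gives the inequality everywhere. ∎

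## 4. Optimal control for a known parameter

An opponent who knows $a$ can regard the control as a functional of $W$. The trajectory is then affine in $(a,u)$, so $V$ is convex. Let $V_{\rm det}(a)$ be the least cost of a deterministic trajectory for the input $at$. Jensen's inequality and symmetry give
$$V_{\rm det}(a)\le V(a),\qquad\text{and}\qquad V(0)\le V(a)\ \text{ if $L$ is even}. \tag{4.1}$$

Under (2.2), both infima are attained by weak compactness. Since $z=0$ is not a trajectory for $\xi$, we have $V>0$. Integrating the state equation shows that every trajectory for $at$ satisfies $|a|\le C\int|z|\,dt$. The control $u=0$ gives an upper bound for $V$. Consequently $V$ is continuous and
$$c(1+|a|^p)\le V(a)\le C(1+|a|^p). \tag{4.2}$$
The control $u=0$ also shows that $\mathrm{MR}^*<\infty$.

We next use the opponent's strategies to control three other kinds of input.

### 4.1. Gaussian inputs

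Call a centered Gaussian input $X$ *dominated* if
$$E\Big(\int h\cdot dX\Big)^2\le\int|h|^2dt$$
for all deterministic step functions $h$. The next lemma is a causal form of a standard Gaussian comparison argument (compare [2]).

**Lemma 4.1.** *If $X$ is dominated and $J_u(0)<\infty$, then some rule controls $X$ with expected cost at most $J_u(0)$.*

*Proof.* The covariance of $W$ minus that of $X$ is positive semidefinite. Let $\tilde X$ be an independent centered Gaussian process with this covariance. By Kolmogorov's criterion it has a continuous version, and $X+\tilde X$ is Brownian motion.

Let $\mathcal Z[x]$ be the trajectory that $u$ produces from an input $x$. Then $x\mapsto E\,\mathcal Z[x+\tilde X]$ is nonanticipating, and is defined for almost every value of $X$. It gives a trajectory for $x$ because $E\tilde X=0$. Jensen's inequality bounds its cost. ∎

### 4.2. Steps and inputs of finite energy

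Suppose now that $L=\|\cdot\|^p$ for a norm on $\mathbb R^{n+m}$. Put
$$[z]=\Big(\int_0^T\|z\|^pdt\Big)^{1/p},\qquad N=V(0)^{1/p},\qquad D(a)=V_{\rm det}(a)^{1/p}.$$
Then $D$ is a norm on $\mathbb R^k$. Constants denoted $C_p$ depend only on $p$.

An input $b(t-s)_+$, with $b$ known at time $s$, can be controlled with
$$[z]\le D(b). \tag{4.3}$$
To do so, we delay an optimal deterministic trajectory by $s$ and cut it off at time $T$.

**Lemma 4.2.** *There is a rule that controls every input $\int_0^th\,ds$, with $h\in L^2(0,T)$, so that $[z]\le C_pN(1+\|h\|_{L^2})$.*

*Proof.* Let $\mathcal Z$ come from an optimal strategy for $a=0$. Set
$$\Psi[h]=E\,\mathcal Z\Big[W+\int_0^\cdot h\Big]-E\,\mathcal Z[W].$$
This is a trajectory for $\int h$, it is nonanticipating in $h$, and $\Psi[0]=0$. The Cameron–Martin density of the shift has $L^{p/(p-1)}$ norm $\exp\big(\|h\|_{L^2}^2/(2p-2)\big)$. Minkowski's and Hölder's inequalities therefore give $\big[\Psi[h]\big]\le C_pN$ whenever $\|h\|_{L^2}\le1$.

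For general $h$, let $h_0$ be its restriction to the times $t$ with $\int_0^t|h|^2\le1$. For $j\ge1$, let $h_j$ be its restriction to the times with $4^{j-1}<\int_0^t|h|^2\le4^j$. Use the trajectory
$$z=\sum_j2^j\Psi[2^{-j}h_j].$$
Each $2^{-j}h_j$ has norm at most $1$. The sum of $2^j$ over the nonzero terms is at most $1+4\|h\|_{L^2}$. ∎

## 5. Strategies for an unknown parameter

### 5.1. General systems

Let $L=\|\cdot\|^p$, and fix a finitely supported prior $\mu$. Expectations here include the average over $a$. Let $\mathcal F_t$ be the history of $\xi$, and let $\bar a(t)=E[a\mid\mathcal F_t]$, a bounded continuous martingale. We use three classical facts.

- The innovation $I(t)=\xi(t)-\int_0^t\bar a\,ds$ is Brownian motion [15].
- There is a Euclidean norm $|\cdot|_*$ with $|a|_*\le D(a)\le\sqrt k\,|a|_*$ (John [14]).
- For nondecreasing $\sigma$-algebras $\mathcal G_j$ and $1<p<\infty$, Stein's inequality [19, Chapter IV] states that
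$$\Big\|\Big(\sum_j|E[f_j\mid\mathcal G_j]|^2\Big)^{1/2}\Big\|_p\le C_p\Big\|\Big(\sum_j|f_j|^2\Big)^{1/2}\Big\|_p.$$

Choose a basis $e_1,\dots,e_k$ that is orthonormal for the standard inner product and orthogonal for $|\cdot|_*$. Use coordinates in this basis, and put $d_i=D(e_i)$. Since $d_i^2\le k|e_i|_*^2$,
$$\sum_id_i^2a_i^2\le kD(a)^2,\qquad\sum_id_i|a_i|\le kD(a). \tag{5.1}$$

We begin to use an explicit estimate of $a_i$ at time
$$\tau_i=\sqrt k\,d_i^2/N^2,$$
and revise it at the times $t_{ij}=2^j\tau_i<T$, $j\ge0$. Thus $b_i(t)=0$ for $t<\tau_i$, and $b_i(t)=\xi_i(t_{ij})/t_{ij}$ for $t_{ij}\le t<2t_{ij}$.

Let $\Pi(t)$ be the orthogonal projection onto the span of the $e_i$ with $t<\tau_i$. We split the input as
$$d\xi=\Pi\,dI+\Pi\bar a\,dt+\big((\mathrm{Id}-\Pi)\,d\xi-b\,dt\big)+b\,dt. \tag{5.2}$$
All four pieces are observable. Our strategy is the sum of four corresponding trajectories $z_1,\dots,z_4$.

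*First piece.* It is dominated, so Lemma 4.1 gives $\|[z_1]\|_p\le N$.

*Second piece.* Stein's inequality, applied to Riemann sums, gives
$$\Big\|\Big(\int_0^T|\Pi\bar a|^2dt\Big)^{1/2}\Big\|_p\le C_p\Big\|\Big(\sum_i\tau_ia_i^2\Big)^{1/2}\Big\|_p\le\frac{C_pk^{3/4}}N\|D(a)\|_p,$$
where the last step uses (5.1). By Lemma 4.2,
$$\|[z_2]\|_p\le C_p\big(N+k^{3/4}\|D(a)\|_p\big).$$

*Third piece.* Call it $X$. The drift cancels, so $X$ is centered Gaussian with independent coordinates. For a scalar step function $h$, extended by zero beyond $T$,
$$\int h\,dX_i=\int_{t\ge\tau_i}h\,dW_i-\sum_jc_j\omega_j,$$
where
$$\omega_j=\frac{W_i(t_{ij})}{\sqrt{t_{ij}}},\qquad c_j=\frac1{\sqrt{t_{ij}}}\int_{t_{ij}}^{2t_{ij}}h\,dt.$$
By Cauchy–Schwarz, $\sum c_j^2\le\|h\|_{L^2}^2$. The covariance matrix $E\omega_j\omega_l=2^{-|j-l|/2}$ has row sums less than $6$. So $\int h\,dX_i$ has standard deviation at most $(1+\sqrt6)\|h\|_{L^2}$. Hence $X/4$ is dominated, and we obtain $\|[z_3]\|_p\le4N$.

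*Fourth piece.* Apply (4.3) to each jump of each $b_i$. This gives
$$[z_4]\le\sum_id_i\Big(|a_i|+2\sum_j\frac{|W_i(t_{ij})|}{t_{ij}}\Big).$$
The inner sum has $L^p$ norm at most $C_p\tau_i^{-1/2}$, and $d_i\tau_i^{-1/2}=k^{-1/4}N$. By (5.1),
$$\|[z_4]\|_p\le k\|D(a)\|_p+C_pk^{3/4}N.$$

By (4.1), both $N$ and $\|D(a)\|_p$ are at most $(\int V\,d\mu)^{1/p}$. Adding the four estimates yields
$$\mathcal B(\mu)\le\big(k+C_pk^{3/4}\big)^p\int V\,d\mu. \tag{5.3}$$

### 5.2. Quadratic costs

Suppose that $L$ is a positive definite quadratic form. The optimal deterministic trajectory is then $\zeta(t)a$ for a matrix function $\zeta$, and $D$ is Euclidean. Splitting the opponent's trajectory into its mean and its fluctuation gives
$$V(a)\ge D(a)^2+N^2.$$

Write $\xi=I+\int\bar a\,dt$. We control $I$ at cost $N^2$. By the stochastic Fubini theorem, a trajectory for $\int\bar a\,dt$ is
$$z(t)=\zeta(t)\bar a(0)+\int_0^t\zeta(t-s)\,d\bar a(s).$$
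Itô's isometry and (4.3) give $E[z]^2\le E\,D(\bar a(T))^2\le E\,D(a)^2$, where $E[z]^2$ denotes the expectation of $[z]^2$. Therefore
$$\mathcal B(\mu)\le\big(N+\|D(a)\|_2\big)^2\le2\int V\,d\mu. \tag{5.4}$$

### 5.3. The particle

Consider the particle with $L=f(q)+g(u)$. Here $f,g:\mathbb R^k\to[0,\infty)$ are convex, even, and vanish exactly at $0$. We do not assume (2.2). Such functions grow at least linearly, so (4.1) and Lemma 4.1 still apply. We may suppose $V(0)<\infty$, since otherwise $V\equiv\infty$. The strategy we construct uses no prior.

For $r>1$ define the weighted average
$$H_rx(t)=rt^{-r}\int_0^ts^{r-1}x(s)\,ds.$$
For $x\ge0$, Fubini's theorem gives
$$\int_0^TH_rx\,dt\le\frac r{r-1}\int_0^Tx\,dt. \tag{5.5}$$
We split
$$\xi=Y+\tfrac32H_2\xi.$$
The operator $\frac32H_2$ fixes the path $at$, so $Y=W-\frac32H_2W$ does not depend on $a$. Jeulin and Yor [13] studied a related transformation that removes the drift.

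*The process $Y$ is dominated.* If $x(0)=0$ and $x'=w$, then $(\frac32H_2x)'=H_3w$. Thus
$$\int h\cdot dY=\int\big((\mathrm{Id}-H_3)^*h\big)\cdot dW.$$
It suffices to show that $\mathrm{Id}-H_3$ is a contraction on $L^2(0,T)$. For continuous $w$, the function $\chi=H_3w$ satisfies $w-\chi=t\chi'/3$. Integration by parts gives
$$\int_0^T\big(|w|^2-|w-\chi|^2\big)dt=\tfrac23\int_0^T|\chi|^2dt+\tfrac T3|\chi(T)|^2\ge0,$$
as required.

*A static problem at each time.* For $t>0$, choose $y(t),v(t)$ to minimize $f(y)+g(v)$ subject to
$$\xi(t)=2y-tv.$$
Taking the minimizer of least Euclidean norm makes the choice measurable. Let $\ell(t)$ be the minimum. We claim that
$$E_a\int_0^T\ell\,dt\le(2\log2)\,V(a). \tag{5.6}$$

Let $(q^*,u^*)$ come from any strategy with finite expected cost $J$ under $P_a$. For $0\le r\le T-t$, the variable $\xi(t)$ has the same law as
$$\xi(r+t)-\xi(r)=q^*(r+t)-q^*(r)-\int_r^{r+t}u^*ds.$$
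Convexity and evenness give
$$E_a\ell(t)\le\tfrac12E_af(q^*(r+t))+\tfrac12E_af(q^*(r))+\frac1t\int_r^{r+t}E_ag(u^*)\,ds.$$
For $t\le T/2$, averaging over $r$ gives $E_a\ell(t)\le J/(T-t)$. For $t>T/2$, take $r=0$. Each half of $[0,T]$ then contributes at most $J\log2$ to the integral. This proves (5.6). It also shows that $V(0)>0$, and that $y$ and $v$ are almost surely integrable.

*The strategy.* By Lemma 4.1, we can control $Y$ by a trajectory $(q_1,u_1)$ of expected cost at most $\frac32V(0)$. Moreover,
$$3H_2y-\tfrac32H_2\xi=3t^{-2}\int_0^ts^2v\,ds=\int_0^t(3v-2H_3v)\,ds.$$
Hence the control
$$u=u_1+3v-2H_3v$$
produces the state $q=q_1+3H_2y$. Jensen's inequality gives
$$6L(z/6)\le L(q_1,u_1)+3H_2f(y)+3g(v)+2H_3g(v).$$
Using (5.5), (5.6) and (4.1), we conclude that for every $a$,
$$6\,E_a\int_0^TL(z/6)\,dt\le\tfrac32V(0)+6\,E_a\int_0^T\ell\,dt\le10\,V(a). \tag{5.7}$$

## 6. Limits on the performance of any strategy

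### 6.1. The factor $k$ is necessary

We build a system in which the $k$ parameters become detectable one after another. The opponent corrects all of them in one move, while we must make $k$ moves.

Take $T=1$ and $0<\eta<1/3$. Starting from $t_k=\eta$, define
$$\alpha_i=(\eta t_i)^{-2}\quad(1\le i\le k),\qquad t_{i-1}=\eta^2/\alpha_i^2\quad(2\le i\le k).$$
Then $t_1<\dots<t_k$ and $\alpha_1>\dots>\alpha_k>1$. Put $\varepsilon=\eta/\alpha_1$. The prior $\mu$ sets $a_i=\alpha_i\sigma_i$, with independent uniform signs $\sigma_i$.

Let $\varphi_0=0$. For $i\ge1$, let $\varphi_i(s)=1$ for $s\le0$, and $\varphi_i(s)=(1-s/t_i)_+^2$ for $s\ge0$. The functions $\varphi_i-\varphi_{i-1}$ are continuous and nonnegative, with sum at most $1$. Their Bernstein polynomials $\pi_i$ on $[-1,1]$, of a sufficiently large degree $M$, satisfy
$$\pi_i\ge0,\qquad\sum_i\pi_i\le1,\qquad|\pi_i-(\varphi_i-\varphi_{i-1})|\le\varepsilon^2. \tag{6.1}$$

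*The system.* The state is $q=(r,x^0,\dots,x^M)$. Each component, and the control, lies in $\mathbb R^k$. The dynamics are
$$dr_i=d\xi_i-\alpha_ix^0_i\,dt,\qquad dx^0=u\,dt,\qquad dx^j=x^{j-1}dt\quad(1\le j\le M).$$
Define
$$\Theta(x)=\sup_\psi\sum_{j=0}^M\psi^{(j)}(0)\cdot x^j,$$
where $\psi$ ranges over $\mathbb R^k$-valued polynomials of degree at most $M$ with $|\psi|_1\le1$ on $[0,1]$. This is a norm on $x=(x^0,\dots,x^M)$. By Taylor's formula,
$$\Theta(x(t))=\sup_\psi\int_0^t\psi(t-s)\cdot u(s)\,ds\le\int_0^t|u|_\infty\,ds. \tag{6.2}$$
We take $L=\|\cdot\|^p$ with
$$\|z\|=\Theta(x)+\eta|r|_1+\varepsilon|u|_1.$$

*The opponent.* The opponent can use $u=\alpha_1\sigma$ on $[0,1/\alpha_1]$, and $u=0$ afterwards. Then $\Theta\le1$, $|r_i|\le|W_i|+1$ and $\varepsilon|u|_1\le k\eta$. Thus, on the support of $\mu$,
$$V(a)^{1/p}\le1+C_pk\eta. \tag{6.3}$$

*An arbitrary strategy.* Suppose $\Gamma=E\int_0^1\|z\|\,dt$ is finite, and put $X_{ij}=\int_0^1\varphi_ju_i\,ds$. Integrating the dynamics gives
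$$\int_0^{t_i}(r_i-W_i)\,dt=\tfrac12\alpha_it_i^2\,(\sigma_i-X_{ii}).$$
Since $\alpha_it_i^2=\eta^{-2}$,
$$E|\sigma_i-X_{ii}|\le2\eta\Gamma+2\eta^2. \tag{6.4}$$

For $i\ge2$, the variable $X_{i,i-1}$ is determined by time $t_{i-1}$. Condition on the signs other than $\sigma_i$. The two laws $P_\pm$ of the history up to $t_{i-1}$ have relative entropy $2\alpha_i^2t_{i-1}=2\eta^2$. By Pinsker's inequality, their total variation distance is at most $\eta$. Since $|1-X|+|1+X|\ge2$, integration against $\min(P_+,P_-)$ gives
$$E|\sigma_i-X_{i,i-1}|\ge1-\eta. \tag{6.5}$$
This also holds for $i=1$, because $X_{10}=0$.

For $t\ge\eta$, use $\psi_i(s)=\pm\pi_i(t-s)$ in (6.2). By (6.1),
$$\Theta(x(t))\ge\sum_i|X_{ii}-X_{i,i-1}|-\varepsilon^2\int_0^1|u|_1\,ds.$$
Integrate over $t\in[\eta,1]$, take expectations, and use (6.4) and (6.5). The result is
$$\Gamma\ge(1-\eta)\big(k(1-3\eta-2\eta\Gamma)-\eta\Gamma\big).$$
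By Hölder's inequality, the expected cost is at least $\Gamma^p$. With (6.3), this gives
$$(\mathrm{MR}^*)^{1/p}\ge\frac{k(1-\eta)(1-3\eta)}{(1+(2k+1)\eta)(1+C_pk\eta)}. \tag{6.6}$$
The right side tends to $k$ as $\eta\to0$.

### 6.2. Exponential growth in $p$ is necessary

Take the particle with $k=1$, $T=1$ and $L=|q|^p+|u|^p$, where $p$ is large. Let $\kappa_p=(\mathrm{MR}^*)^{1/p}$. By (5.7), $\kappa_p\le10$. Choose a strategy with $J_u\le2\kappa_p^pV$, and set
$$\lambda=160e^8,\qquad a=\lambda\sqrt p,\qquad\tau=16/\lambda^2.$$

Gaussian hypercontractivity [16] gives $\|x+W(t)\|_p^2\le x^2+(p-1)t$ for $p\ge2$. Using the controls $0$ and $-a/2$, respectively, we get
$$V(0)\le p^{p/2},\qquad V(a)\le2(a^2/4+p)^{p/2}.$$
Hence
$$R:=J_u(a)^{1/p}\le4^{1/p}\kappa_p\,\frac a2\,(1+2\lambda^{-2}).$$

Our control must be small at early times, because the drift might be zero. Changing measure on $\mathcal F_\tau$ and applying Hölder's inequality gives
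$$E_a\int_0^\tau|u|\,dt\le\tau^{1-1/p}J_u(0)^{1/p}e^{a^2\tau/(2p-2)}\le10\cdot2^{1/p}\sqrt p\,\tau^{1-1/p}e^{8p/(p-1)}.$$
Now average the identity $at=E_aq(t)-E_a\int_0^tu\,ds$ over $1-1/p\le t\le1$. This yields
$$a(1-1/p)\le\big(p^{1/p}+(1-\tau)^{1-1/p}\big)R+E_a\int_0^\tau|u|\,dt.$$
Divide by $a$ and let $p\to\infty$. With $\kappa=\liminf\kappa_p$, we find
$$1\le\kappa(1+2\lambda^{-2})(1-8\lambda^{-2})+\lambda^{-2}.$$
Therefore
$$\liminf_{p\to\infty}\kappa_p\ge\frac{1-\lambda^{-2}}{1-6\lambda^{-2}}>1. \tag{6.7}$$

## 7. Results for agnostic control problems

### 7.1. Optimal strategies are Bayesian

**Theorem 7.1.** *Consider any system and cost as in Section 2.*

*(a) For each of the three notions of regret, the optimal worst-case value is attained whenever it is finite. It is attained by a weak limit of Bayesian strategies.*

*(b) The value $\mathrm{MR}^*$ is finite. There is a prior $\mu$, with finite $p$-th moment, such that every strategy attaining $\mathrm{MR}^*$ is Bayesian for $\mu$ and has regret exactly $\mathrm{MR}^*$ on the support of $\mu$.*

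*(c) The strategy attaining $\mathrm{MR}^*$ is unique up to null sets if $L$ is strictly convex, or if $L=f(q)+g(u)$ with $g$ strictly convex.*

*Proof.* (a) Apply Lemma 3.1 with $\Lambda=V+\rho$, $\Lambda=\rho V$ or $\Lambda=V_\lambda$. For each finitely supported prior, the inequality $\mathcal B(\mu)\le\int\Lambda\,d\mu$ persists as $\rho$ or $\lambda$ decreases to its infimum. In the last case we use that $V_\lambda(a)$ is concave, hence continuous, in $\lambda>0$.

(b) Put $\rho=\mathrm{MR}^*$, which is finite by Section 4. If $\rho=1$, take $\mu=\delta_0$. Suppose $\rho>1$. The difficulty is to keep the priors from escaping to infinity, so we first show that large drifts are easy to control.

Wait until a small time $\varepsilon$, and let $b$ be a point of $\mathbb Z^k$ nearest to $\xi(\varepsilon)/\varepsilon$. Then apply an optimal deterministic control for $b$, delayed by $\varepsilon$. Call this strategy $u^\circ$.

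Its trajectory is a sum of two terms. The first is the delayed trajectory, whose cost is at most $\varepsilon L(0)+V(b)$. The second is the uncontrolled response to $\xi(t)-b(t-\varepsilon)_+$. Since $\|b-a\|_p\le C_\varepsilon$, the second term has $L^p$ norm at most $C\varepsilon|a|+C_\varepsilon$, with $C$ independent of $\varepsilon$. Convexity and (4.2) give
$$E_aV(b)\le V(a)+C_\varepsilon(1+|a|)^{p-1}.$$
By (3.2) and (4.2), it follows that
$$\limsup_{|a|\to\infty}\mathrm{MR}_{u^\circ}(a)\le1+C\varepsilon=:\rho'.$$
Fix $\varepsilon$ so that $\rho'<\rho$. By (3.2), the same bound holds for $u^\circ+h$ whenever $h$ is a bounded strategy.

By Lemma 3.1, there are finitely supported priors $\mu_j$ with $\mathcal B(\mu_j)>(\rho-1/j)\int V\,d\mu_j$. Let $\nu_j$ be the probability proportional to $V\mu_j$. Then
$$\int\mathrm{MR}_u\,d\nu_j>\rho-1/j\qquad\text{for every }u.$$
Pass to a subsequence that converges vaguely to a measure $\nu$ of mass at most $1$.

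For $u=u^\circ+h$ with $h$ bounded, the function $\mathrm{MR}_u-\rho'$ is bounded and continuous, and its positive part vanishes at infinity. Vague convergence therefore gives
$$\int(\mathrm{MR}_u-\rho')\,d\nu\ge\rho-\rho'>0. \tag{7.1}$$
In particular $\nu\ne0$. Let $\mu$ be the probability proportional to $\nu/V$. It has finite $p$-th moment by (4.2).

If $u$ is any strategy with $\int J_u\,d\mu<\infty$, we can truncate $u-u^\circ$ and apply (3.2). This extends (7.1) to all strategies. Applied to an optimal strategy, for which $\mathrm{MR}_u\le\rho$, it forces $\nu$ to have mass $1$.

Thus $\int\mathrm{MR}_u\,d\nu\ge\rho$ for all $u$, with equality for each optimal $u$. Such a $u$ is therefore Bayesian for $\mu$. By continuity, $\mathrm{MR}_u=\rho$ on the support of $\mu$.

(c) The average of two distinct Bayesian strategies would have strictly smaller Bayesian cost. ∎

Part (a) holds, with the same proof, if there is an initial observation period $[0,T_0]$ as in [7].

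### 7.2. The size of the multiplicative regret

**Theorem 7.2.** *Fix $1<p<\infty$ and $k\ge1$. Let $\mathcal R(k,p)$ be the supremum of $(\mathrm{MR}^*)^{1/p}$ over all systems (2.1) with $k$ unknown parameters, all horizons, and all costs $L=\|\cdot\|^p$. Then*
$$k\le\mathcal R(k,p)\le k+C_pk^{3/4}.$$
*If $L$ is a positive definite quadratic form, then $\mathrm{MR}^*\le2$.*

*Proof.* The upper bounds follow from (5.3), (5.4) and Lemma 3.1. The lower bound follows from (6.6). ∎

For the particle, the dependence on $k$ disappears.

**Theorem 7.3.** *Consider the particle in any dimension and over any horizon. Let $L=f(q)+g(u)$, where $f,g$ are convex, even, and vanish exactly at $0$. There is a strategy such that, for every $a$,*
$$E_a\int_0^T\big(f(q/10)+g(u/10)\big)\,dt\le V(a).$$
*If also $L(\lambda z)\le\lambda^pL(z)$ for all $\lambda\ge1$, then*
$$\mathrm{MR}^*\le10\cdot6^{p-1}.$$
*Conversely, there is an absolute constant $c>1$ such that $\mathrm{MR}^*\ge c^p$ when $k=T=1$, $L=|q|^p+|u|^p$ and $p$ is large.*

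*Proof.* Convexity gives $10L(z/10)\le6L(z/6)$, so the first assertion follows from (5.7). The second follows from (5.7) and $L(z)\le6^pL(z/6)$. The third follows from (6.7). ∎

### 7.3. Constant regret is exceptional

**Theorem 7.4.** *Consider the particle with $L=f(q)+|u|^2$ as in Section 2, and suppose that $f$ is not a quadratic polynomial. There is a set $\mathcal E$ of horizons, with finitely many points in each bounded interval, such that the following hold for $T\notin\mathcal E$.*

*(a) No strategy has finite constant multiplicative regret.*

*(b) Every prior as in Theorem 7.1(b) is supported on a closed set of Lebesgue measure zero. If $k=1$, its support is discrete.*

*Proof.* We use the Boué–Dupuis formula [3] in the form given in [12, Theorem 1.1]. If $\Phi(W)$ and $e^{\Phi(W)}$ are integrable, then
$$\log Ee^{\Phi(W)}=\sup_uE\Big[\Phi\Big(W+\int_0^\cdot u\Big)-\tfrac12\int_0^T|u|^2dt\Big],$$
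where $u$ ranges over square-integrable progressively measurable controls.

Take $\Phi(w)=-\frac12\int_0^Tf(at+w(t))\,dt$. Together with the Cameron–Martin formula, this gives
$$e^{-V(a)/2}=Z(a):=e^{-Ta\cdot a/2}\int e^{a\cdot x}K_T(x)\,dx, \tag{7.2}$$
where
$$K_T(x)=\frac{e^{-|x|^2/2T}}{(2\pi T)^{k/2}}\;E\exp\Big(-\frac T2\int_0^1f\big(sx+\sqrt T\beta(s)\big)\,ds\Big). \tag{7.3}$$
Here $\beta$ is a standard Brownian bridge. The function $K_T$ is positive and continuous. Since $f\ge0$, the function $Z$ is entire, and $|Z(a)|\le e^{T|\operatorname{Im}a|^2/2}$.

Let $\mathcal E$ be the set of $T$ for which $V$ is a polynomial of degree at most $2$.

(a) Suppose $J_u=\rho V$ on $\mathbb R^k$. By (3.1), $V$ extends to an entire function, and (7.2) then holds on $\mathbb C^k$. Hence $\operatorname{Re}(-V(a))\le T|a|^2$. The Borel–Carathéodory inequality, applied on each complex line through $0$, shows that $V$ is a polynomial of degree at most $2$. So $T\in\mathcal E$.

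(b) Let $u$ be optimal and $T\notin\mathcal E$. The function $J_u-\mathrm{MR}^*\,V$ is real analytic by (3.1) and (7.2). It is not identically zero by (a), and it vanishes on the support of the prior. This proves (b).

It remains to show that $\mathcal E$ has finitely many points in each bounded interval. For $T\in\mathcal E$, uniqueness of Laplace transforms in (7.2) shows that $K_T$ is a multiple of a Gaussian density. Writing $\Delta_h$ for the difference operator in $x$ with step $h$, we get
$$\Delta_h^3\log K_T(x)=0\qquad\text{for all }x,h. \tag{7.4}$$

The left side of (7.4) is real analytic in $T>0$. To see this, let $\mathcal K_t(x,y)$ be the Feynman–Kac kernel of the nonnegative self-adjoint operator $\mathcal H=\frac12(-\nabla^2+f)$. For $T>2\delta>0$,
$$K_T(x)=\big\langle e^{-(T-2\delta)\mathcal H}\mathcal K_\delta(0,\cdot),\,\mathcal K_\delta(x,\cdot)\big\rangle_{L^2},$$
and this is analytic in $T$ by the spectral theorem.

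Suppose $\mathcal E$ has an infinite bounded subset. If that subset accumulates at a positive time, then (7.4) holds for all $T$. Otherwise it accumulates at $0$. In both cases (7.4) holds along a sequence $T\to0$.

By (7.3), as $T\to0$,
$$\Delta_h^3\log K_T(x)=-\tfrac T2\,\Delta_h^3F(x)+o(T),\qquad F(x)=\int_0^1f(sx)\,ds.$$
So $\Delta_h^3F=0$ for all $h$. A continuous function with this property is a polynomial of degree at most $2$. Differentiating $rF(rx)=\int_0^rf(sx)\,ds$ at $r=1$ gives $f=F+x\cdot\nabla F$. Thus $f$ is a quadratic polynomial, contrary to our assumption. ∎

**Example.** Take $k=1$ and $L=q^2+\varepsilon|q|+u^2$, with any $\varepsilon>0$. We show that $\mathcal E$ is empty.

For $\varepsilon=0$, the optimal deterministic trajectory has the form $a\hat z$, with $\hat z=(\hat q,\hat u)$. Its cost is $\gamma a^2$, where $\gamma=T-\tanh T$ [7]. Since $\gamma<T$, we have $\hat q\not\equiv0$. By orthogonality, any deterministic trajectory $z$ for $at$ satisfies
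$$\int L(z)\,dt=\gamma a^2+\int|z-a\hat z|^2dt+\varepsilon\int|q|\,dt\ge\gamma a^2+\varepsilon|a|\int|\hat q|\,dt-\frac{\varepsilon^2T}4.$$
On the other hand, the opponent's strategy for $\varepsilon=0$ gives $V(a)\le\gamma a^2+C(1+|a|)$. Thus $V(a)-\gamma a^2$ grows like $|a|$ in both directions, and is not a polynomial.

Consequently, at every horizon and for every $\varepsilon>0$, the unique optimal strategy has nonconstant regret and is Bayesian for a discrete prior.

## 8. Conclusions and problems for further study

The Bayesian form of the optimal strategy, found in [7] for a toy problem, persists for general linear systems with unknown drift and convex costs of growth order $p>1$. The constant regret and the Gaussian prior do not.

The price of not knowing the drift depends on the geometry of the cost. For quadratic costs it is at most a factor of $2$. For the particle with separate even costs it is bounded independently of the dimension. For general systems and norms, its worst value is $(k+o(k))^p$ as $k\to\infty$.

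Several questions remain. Our optimal strategies are not given in closed form, and we do not know when the discrete prior of Theorem 7.4 has finite support. We do not claim that the constants $2$, $6$ and $10$, or the exponent $3/4$, are best possible. Our quantitative bounds concern multiplicative regret and even costs; we have no corresponding bounds for the fuel tax or for asymmetric costs.
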